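# Short Proofs of the Hierarchy and Tradeoff Theorems for Team Program Synthesis

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An *inductive inference machine* (IIM), in the model of Gold [6] and of Blum and Blum [3], reads the values of a recursive function and conjectures programs for it. A *team* of IIMs succeeds on a function when at least one member does. Smith [10, 11] proved two central theorems about teams. In the notation of Section 2, the *hierarchy theorem* [10, Theorem 3.1] states that

$$C(n+1,EX)\not\subseteq \bigcup_{m\in N} C(n,BC^m).$$

The *tradeoff theorem* [10, Theorem 6.4] states, for finite parameters, that

$$C(a,EX^b)\subseteq C(c,EX^d)\quad\text{iff}\quad c\ge a\,(1+\lfloor b/(d+1)\rfloor).$$

It also settles the cases with unbounded parameters, where it relies on the hierarchy theorem. We give short proofs of both theorems at full strength. The only facts assumed are the existence of a universal program and the s-m-n theorem.

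Smith obtains the hierarchy from up to $n+1$ nested applications of the recursion theorem, with programs coded into the function along residue classes. We replace this by one extremal choice: start from a string at which as many opposing machines as possible are stuck. Every search for a diagonalization against the remaining machines then succeeds. A learner needs to guess only the number of stuck machines, which has $n+1$ possible values.

Smith's lower bound for the tradeoff uses a priority construction with infinitely many tasks, pools of tasks, injury tags, and an induction showing that each task is completed. To handle $a>1$, he enlarges it with further coding and the operator recursion theorem. We keep his movable blocks of anomalies but reissue them in cyclic order, which makes the tasks, pools, tags and induction unnecessary. We then observe that the resulting number of errors is a *multiple* of $d+1$. The case $a>1$ follows by division with remainder, with no second construction.

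Later work treats anomalies for $BC$ teams [5], the relation of teams to probabilistic inference [8, 9], and unions of identifiable classes [1]. A textbook account of the subject is [7]. We know of no earlier proofs as simple as those below, although our detailed comparison is with [10] only. Borrowed ideas are credited in Section 7.

## 2. Background and Notation

$N$ is the set of natural numbers, and $n<*$ for all $n\in N$. Fix an acceptable numbering $\varphi_0,\varphi_1,\dots$ of the partial recursive functions. The letters $\rho,\sigma,\tau$ denote *strings*, that is, functions from finite initial segments of $N$ into $N$. We write $|\sigma|$ for the length of $\sigma$ and $f[t]$ for the string $(f(0),\dots,f(t-1))$.

An *error* of program $p$ on a total function $f$ is an $x$ for which $\varphi_p(x)$ is undefined or differs from $f(x)$. We write $\varphi_p=^b f$ if there are at most $b$ errors, or finitely many when $b=*$.

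**DEFINITION 2.1.** An IIM is a total recursive map $M$ from strings to programs. It *converges on $f$ to $p$* if $M(f[t])=p$ for all but finitely many $t$.

**DEFINITION 2.2.** $M$ *$EX^b$ identifies* $f$ if it converges on $f$ to some $p$ with $\varphi_p=^b f$. It *$BC^b$ identifies* $f$ if $\varphi_{M(f[t])}=^b f$ for all but finitely many $t$. We abbreviate $EX^0$ to $EX$.

**DEFINITION 2.3.** For a criterion $I$, a set $S$ of recursive functions belongs to $C(n,I)$ if there is a list of $n$ IIMs such that each $f\in S$ is $I$ identified by a member of the list. $C(*,I)$ is the union of the classes $C(n,I)$ for $n\ge1$.

Lists may contain repetitions, and members are distinguished by position.

The machines of [10] receive their data in any order and produce output whenever they please. They give the same classes. Such a machine can simulate one of ours by sorting its input. Conversely, on input $\sigma$ we can run such a machine for $|\sigma|$ steps, supplying the data in increasing order, and return its latest output (0 if there is none).

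Any machine code can be clocked in this way. We may therefore fix an effective enumeration $T_0,T_1,\dots$ of finite nonempty lists of IIMs such that, for every nonempty team, some $T_e$ of the same size succeeds wherever that team does. To prove $S\notin C(n,I)$, it suffices to defeat each $T_e$ of size $n$ with some member of $S$.

## 3. Separating EX Teams from Smaller BC Teams

This section proves the hierarchy theorem. The separating set contains one function for each opposing team, and the value of that function at 0 names the team.

**THEOREM 3.1.** For every $n\in N$ there is a set $S\in C(n+1,EX)$ that belongs neither to $C(n,EX^*)$ nor to $C(n,BC^m)$ for any $m\in N$.

*Proof.* For $n=0$, a set consisting of one recursive function will do. Let $n\ge1$. Say that $M$ is *stuck at* $\sigma$ if

$$\operatorname{card}(\operatorname{domain}(\varphi_{M(\tau)}))\le 2|\tau|\quad\text{for every }\tau\supseteq\sigma .$$

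A machine stuck at $\sigma$ is stuck at all extensions of $\sigma$. The relation "$M$ is not stuck at $\sigma$" is recursively enumerable.

If $M$ is not stuck at $\sigma$, a search finds a string $\tau\supseteq\sigma$ and $2|\tau|+1$ arguments on which $\varphi_{M(\tau)}$ converges. More than $|\tau|$ of them lie outside the domain of $\tau$. To *attack $M$ from $\sigma$* is to perform this search and then extend $\tau$ to a string that disagrees with $\varphi_{M(\tau)}$ at all these outside arguments. For a string $\sigma$ and a finite list $A$ of IIMs, consider the following program.

> *Begin program $p(\sigma,A)$.* Build a function by finite extensions, starting with $\sigma$. Repeat forever: attack each member of $A$ in turn from the current string, and then append a 0.
>
> *End program $p(\sigma,A)$.*

Suppose $T_e$ has size $n$. For $k\le n$, effectively list all pairs $(\sigma,D)$ in which $\sigma(0)=e$ and $D$ consists of $k$ members of $T_e$. Call a pair *good* if every member of $D$ is stuck at $\sigma$. Every pair with $k=0$ is good. Take the **largest** $k$ for which there is a good pair, let $(\sigma,D)$ be the first good pair in the list for that $k$, and put

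$$f_e=\varphi_{p(\sigma,\,T_e-D)}.$$

No member of $T_e-D$ is stuck at an extension of $\sigma$, since $k+1$ machines would then be stuck there. So every attack terminates, and $f_e$ is a recursive function extending $\sigma$. Let $S=\{f_e\mid T_e\text{ has size }n\}$.

For each $M$ in $T_e$, there are infinitely many $t$ such that $M(f_e[t])$ has more than $t$ errors on $f_e$. If $M\notin D$, the attacks supply these $t$. If $M\in D$, every conjecture from $\sigma$ onward has finite domain. Thus no member of $T_e$ identifies $f_e$ under $EX^*$ or under any $BC^m$ with $m\in N$.

It remains to give IIMs $L_0,\dots,L_n$ for $S$. On input $f[t]$, machine $L_k$ reads $e=f(0)$. (If $t=0$ or $T_e$ has the wrong size, it outputs 0.) It enumerates the relation "not stuck" for $t$ steps, which shows only finitely many pairs not to be good. It takes the first remaining pair $(\sigma,D)$ in the list for $e$ and $k$, and outputs $p(\sigma,T_e-D)$.

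A pair is eventually eliminated exactly when it is not good. Hence, for the $k$ used to define $f_e$, machine $L_k$ converges on $f_e$ to a program for $f_e$. ∎

The case $n=1$ contains the non-union theorems of [2, 3]. The same set also gives [10, Theorem 3.6], in which each learner may make only one conjecture.

**COROLLARY 3.2.** The set $S$ is $EX^*$ identified by a team of $n+1$ machines, each of which reads $f(0)$ and issues a single program.

*Proof.* The case $n=0$ is trivial. Otherwise, $L_k(f[x+1])$ is computable from $k$, $x$ and $f(0)$. After reading $f(0)$, the $k$th machine can therefore issue a program for $x\mapsto\varphi_{L_k(f[x+1])}(x)$. If $L_k$ converges to a program for $f$, this function agrees with $f$ at all large $x$. ∎

## 4. Anomalies as a Weapon against a Team

Next we defeat a team with a function that a single program computes, apart from at most one block of $l$ arguments per opposing machine. This is the only further construction we need.

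**THEOREM 4.1.** Fix $l\ge1$. There is a recursive function $h$ such that, for each $e$, some recursive function $g_e$ satisfies the following, where $n$ is the size of $T_e$:

(i) $g_e(0)=e$;

(ii) program $h(e)$ has exactly $kl$ errors on $g_e$, for some integer $k$ with $0\le k\le n$;

(iii) no member of $T_e$ $EX^{l-1}$ identifies $g_e$.

*Proof.* Let $T_e=(M_1,\dots,M_n)$. Program $h(e)$ maintains a string $\tau$. Between stages, each $M_j$ holds a *block* $B_j$ of $l$ consecutive positions of $\tau$, whose values are provisional. The values at all positions outside the currently held blocks are final, and are enumerated into $\varphi_{h(e)}$ at the end of each stage.

To *give $M_j$ a block* is to set $p_j=M_j(\tau)$, then append $l$ zeros to $\tau$, and let $B_j$ be the set of new positions.

> *Begin program $h(e)$.* Start with $\tau=(e)$ and give blocks to $M_1,\dots,M_n$. Run the stages $s=0,1,\dots$.
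>
> *Stage $s$.* Append a 0 to $\tau$. Call $M_j$ *ready* if
>
> (a) $M_j(\rho)\ne p_j$ for some $\rho\subseteq\tau$ with $|\rho|\ge\min B_j$, or
>
> (b) $\varphi_{p_j}(x)$ converges to 0 within $s$ steps for some $x\in B_j$.
>
> If any machine is ready, *select* the ready machine $M_j$ whose block is leftmost, and do the following.
>
> 1. If (a) fails for $M_j$, change $\tau$ to 1 on $B_j$.
> 2. Release $B_j$ and every block to its right.
> 3. Give new blocks to the machines that just lost theirs, in the order in which they occur in $M_{j+1},\dots,M_n,M_1,\dots,M_j$.
>
> *End stage $s$.*
>
> *End program $h(e)$.*

A value of $\tau$ can change only just before its block is released. So each value changes at most once, and $\tau$ converges pointwise to a total function $g=g_e$ with $g(0)=e$.

Call a block *permanent* if it is never released. There are $k\le n$ permanent blocks. On them, $\varphi_{h(e)}$ is undefined and $g$ is 0. Elsewhere the two functions agree. Hence $g$ is recursive, and (i) and (ii) hold. To prove (iii), fix $j$.

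*Case (1).* $M_j$ receives a permanent block $B_j$. From then on $M_j$ is never ready, because step 2 releases the block of every ready machine. Each initial segment of $g$ is contained in $\tau$ at all late stages, so the failure of (a) shows that $M_j$ converges on $g$ to $p_j$. The failure of (b) shows that all $l$ members of $B_j$ are errors of $p_j$ on $g$.

*Case (2).* $M_j$ never receives a permanent block. Let $J$ be the set of all such machines, and consider only stages after all permanent blocks have been given. At these stages only members of $J$ are selected. Call the member of $J$ with the leftmost block the *leader*.

Selecting any other member leaves the leader and its block unchanged. Since that block is not permanent, the leader is eventually selected. Step 2 then releases the blocks of all members of $J$, with two consequences:

- Only permanent blocks remain after step 2, so at that moment $\tau\subset g$.
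- Step 3 passes the leadership to the next member of $J$ in cyclic order.

It follows that $M_j$ is selected as leader infinitely often, with pairwise disjoint blocks $B_j$. At each such selection $p_j=M_j(g[\min B_j])$, because $\tau$ cannot change to the left of a block without that block being released.

Suppose $M_j$ converges on $g$ to $p$. At all but finitely many of these selections, $M_j(g[t])=p=p_j$ for every $t\ge\min B_j$. Then (a) fails, for otherwise step 1 would leave $\tau$ unchanged and the witness $\rho$ would be an initial segment of $g$. So (b) holds, and step 1 produces an $x\in B_j$ with $\varphi_p(x)=0$ and $g(x)=1$. Thus $p$ has infinitely many errors on $g$.

In neither case does $M_j$ $EX^{l-1}$ identify $g$. ∎

Let $H$ be the IIM that outputs $h(f(0))$ on every nonempty initial segment of $f$, and 0 on the empty string. The first assertion below gives [10, Theorem 5.1].

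**COROLLARY 4.2.** For $n\ge1$, the set $\{g_e\mid T_e\text{ has size }n\}$ is $EX^{nl}$ identified by $H$ and is not in $C(n,EX^{l-1})$. The set $\{g_e\mid e\in N\}$ is $EX^*$ identified by $H$ and is not in $C(*,EX^{l-1})$.

*Remark.* Smith notes after his Theorem 5.1 that a simple queue, in which the selected machine goes to the rear, handles two machines. He also shows that with three, one machine can move forever without being selected at the front, so that all its progress may be undone. Step 3 avoids this by reordering *all* the released machines cyclically.

## 5. Tradeoffs between Anomalies and Team Size

Both directions of the tradeoff now come from one operation: repairing a prescribed number of errors.

**LEMMA 5.1.** For each IIM $M$ and each $r\in N$, there is an IIM $M^{(r)}$ with the following property. If $M$ converges on $f$ to a program with exactly $u$ errors, where $r\le u<\infty$, then $M^{(r)}$ converges on $f$ to a program with exactly $u-r$ errors.

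*Proof.* On input $f[t]$, compute $p=M(f[t])$. Let $X$ consist of the first $r$ arguments $x<t$ for which $\varphi_p(x)$ does not converge to $f(x)$ within $t$ steps, or all such arguments if there are fewer than $r$. Output a program that returns $f(x)$ on $X$ and follows $p$ elsewhere, chosen effectively from $p$ and this finite table alone.

For $r=0$ the claim is immediate. Otherwise, $p$ eventually stabilizes, $t$ passes its $r$th error, and the finitely many correct computations below that error all halt within $t$ steps. From then on $X$ is the set of the first $r$ errors, and the output is constant. ∎

**THEOREM 5.2.** For integers $a,c\ge1$ and $b,d\ge0$,

$$C(a,EX^b)\subseteq C(c,EX^d)\quad\text{iff}\quad c\ge a\,(1+\lfloor b/(d+1)\rfloor).$$

*Proof.* Put $l=d+1$ and $q=1+\lfloor b/l\rfloor$.

($\Leftarrow$) Replace each of the $a$ given machines $M$ by the $q$ machines $M^{(il)}$, $0\le i<q$. Suppose $M$ converges on $f$ to a program with $u\le b$ errors. Then $i=\lfloor u/l\rfloor$ is less than $q$, and $M^{(il)}$ converges to a program with $u\bmod l\le d$ errors. So $aq\le c$ machines suffice.

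($\Rightarrow$) Suppose $c<aq$, and let $S=\{g_e\mid T_e\text{ has size }c\}$. By Corollary 4.2, $S\notin C(c,EX^d)$. Consider the $a$ machines $H^{(iql)}$, $0\le i<a$. On $g_e\in S$, machine $H$ converges to a program with exactly $kl$ errors, where $k\le c<aq$. Then $i=\lfloor k/q\rfloor$ is less than $a$, and $H^{(iql)}$ converges to a program with

$$(k\bmod q)\,l\le(q-1)\,l\le b$$

errors. Hence $S\in C(a,EX^b)$. ∎

Theorems 6.1 and 6.2 of [10] are instances of Theorem 5.2. Admitting the value $*$ gives the complete characterization [10, Theorem 6.4].

**THEOREM 5.3.** Let $a,b,c,d\in N\cup\{*\}$ with $a,c\ne0$. Then $C(a,EX^b)\subseteq C(c,EX^d)$ iff at least one of the following holds:

1. $a\le c$ and $b\le d$;
2. $b\ne*$ and $c=*$;
3. $a,b,c,d\in N$ and $c\ge a(1+\lfloor b/(d+1)\rfloor)$.

*Proof.* ($\Leftarrow$) Condition 1 suffices by the definitions, and condition 3 by Theorem 5.2. Under condition 2, that theorem gives $C(m,EX^b)\subseteq C(m(b+1),EX)\subseteq C(*,EX^d)$ for every finite $m\ge1$.

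($\Rightarrow$) Assume that all three conditions fail. If $a>c$, then $c$ is finite, and Theorem 3.1 gives a set in $C(c+1,EX)-C(c,EX^*)$. This set refutes the inclusion.

Otherwise $a\le c$, so $b>d$ and $d$ is finite. If $b=*$, Corollary 4.2 with $l=d+1$ gives a set in $C(1,EX^*)-C(*,EX^d)$, which again refutes the inclusion. If $b$ is finite, the failure of condition 2 makes $c$ finite, and hence $a$ as well. The inclusion then fails by Theorem 5.2. ∎

## 6. Conclusions

Each of the two theorems rests on one unknown integer between 0 and the size of the opposing team. In Theorem 3.1 it is the largest number of machines stuck at a common string, and one learner is assigned to each possible value. In Theorem 5.2 it is the number of permanent blocks. A learner allowed $b$ errors may underestimate that number by up to $\lfloor b/(d+1)\rfloor$, and so covers $1+\lfloor b/(d+1)\rfloor$ possible values. This accounts for the factor in Smith's formula.

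## 7. Acknowledgements

The hierarchy and tradeoff theorems, and the separations recovered in the corollaries, are Smith's [10, 11]. Several ingredients also come from his proofs:

- a machine that resists diagonalization conjectures only finite functions;
- the other machines can be attacked in rotation;
- anomalies are kept in blocks provisionally filled with zeros, and moved under conditions (a) and (b);
- errors are repaired as in Lemma 5.1.

Movable anomalies go back to Case and Smith [4]. Stuck strings are relatives of the locking sequences of Blum and Blum [3]. Having each team member guess a quantity that cannot be computed in the limit resembles Pitt's simulation of probabilistic machines by teams [8]. Naming the opponent in the first value of a function is a standard device.

What is offered as new is the use of a maximal stuck set in Theorem 3.1, the cyclic rule and its analysis in Theorem 4.1, and the derivation of the general lower bound from divisibility in Theorem 5.2.
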